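\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}

\title{A Lower Bound for Queueing Network Analyzers \\ Based on Indices of Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the mean workload at a station can be predicted from the index of dispersion for counts (IDC) of its arrival flow. We consider open networks of $K$ single-server stations in which independent lines of queues feed one terminal station. For any fixed order $r$ and terminal traffic intensity, we construct two such networks whose terminal arrival flows have exactly the same moment measures through order $r$, but whose mean workloads differ by a factor of order $K$. The external arrivals are Poisson, and the service times are i.i.d.\ with squared coefficient of variation (scv) at most $1$. At the cost of a constant factor, the common IDC can be kept uniformly as close to the Poisson value as desired. We also prove upper bounds of matching order, including an extension of Kingman's bound to queues in series with renewal input and general service times. For these networks, with all scv's at most $1$ and an exponential terminal server at traffic intensity at least $1/2$, it follows that the best rule based on the exact IDC has a worst-case error factor of order $\sqrt K$. A rule that ignores the IDC attains this order, while the robust queueing network analyzer of Whitt and You has a worst-case error factor of order $K$.
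\end{abstract}

\section{Introduction}

This paper concerns the accuracy of analytical approximations for service systems modeled as open queueing networks. Exact analysis is seldom possible outside the Markov case, so such networks are commonly decomposed into single queues. The flow into each station is summarized by a partial traffic description, which is then converted into an estimate of congestion.

A decomposition can err in two ways. It can compute the traffic description inaccurately, and the description can fail to determine the congestion. Better network equations reduce the first error but not the second. We quantify the second error for the description used in the robust queueing network analyzer (RQNA) of Whitt and You \cite{WY22}, namely the rate and the \textit{index of dispersion for counts} (IDC), and for its refinements of every finite order.

\subsection{Traffic Descriptions and Bounds}

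\subsubsection{Approximations Based on Indices of Dispersion}

The QNA algorithm \cite{W83} describes a flow by two numbers. Fendick and Whitt \cite{FW89} related the mean workload to the entire variance-time curve. Building on the robust queueing (RQ) approach of \cite{BBY15}, Whitt and You \cite{WY18} turned that relation into a formula that is asymptotically exact in light and heavy traffic. They also showed that the rate and IDC determine a renewal process completely \cite{WY19}. RQNA combines the RQ formula with linear equations for the IDC's of the internal flows, and \cite{WY22} proposes more refined flow approximations as a direction for research. Recent work extends RQ to customer abandonment \cite{Y26} and learns the superposition operation from data \cite{S26}. Kim \cite{K11} uses third moments of the counts as well.

\subsubsection{Limits of Partial Traffic Descriptions}

Whitt \cite{W84} assessed two-moment approximations through the range of performance consistent with the given data; see also \cite{GHDZ10}. For second-order descriptions of whole processes, the closest earlier works are Hajek and He \cite{HH98} and Andersen and Nielsen \cite{AN02}. They exhibit modulated Poisson and Markovian arrival processes that share a rate and a second-order structure but behave very differently in a queue.

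Those examples prescribe the arrival process directly. They do not show what happens for flows that a network generates from Poisson arrivals and i.i.d.\ service times of moderate variability, or how the loss depends on the size of the network.

\subsubsection{Bounds for Queues in Series}

Kingman \cite{K62} bounded the mean wait in the $GI/GI/1$ queue using two moments. His argument does not apply downstream, because departure processes are rarely renewal. Niu \cite{N80} obtained a downstream bound when all upstream service times are constant, and Cao, Hu and Wang \cite{CHW26} recently proved Niu's monotonicity conjecture for the two-station model. Scheller-Wolf and Sigman \cite{SS98} showed that infinite service variance at a fast station causes infinite mean delay at a slower station after it. Our examples use a finite-variance form of that effect.

\subsubsection{The Contribution}

We work with independent lines of queues that feed one terminal station. Theorem \ref{thPair} gives two such networks that differ only in $r+1$ routing probabilities. Their arrival flows agree in all moments through order $r$, yet their mean workloads differ by a factor proportional to the number of stations. Theorem \ref{thUpper} bounds the mean wait and workload in these networks linearly in the upstream variances. Together they give the worst-case errors in Theorem \ref{thError}, where all scv's are at most $1$ and the terminal server is exponential with traffic intensity at least $1/2$. We are not aware of earlier results of these forms.

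The lower bounds apply to every class of networks that contains ours, including the tree networks and general networks of \cite{WY22}. We prove the upper bounds only for our class.

\subsection{Organization}

In \S\ref{secModel} we define the model and state the results. In \S\ref{secUpper} we prove the upper bounds. In \S\ref{secPause} we analyze lines whose servers take rare long pauses, and in \S\ref{secPair} we assemble such lines into the two networks. In \S\ref{secError} we derive the worst-case errors, and in \S\ref{secConcl} we conclude.

\section{The Model and the Main Results}\label{secModel}

\subsection{Parallel-Line Networks}

A \textit{line} consists of $k\ge1$ first-come first-served single-server stations in series, with unlimited waiting room. Customers are indexed by $j\in\mathbb Z$. Let $X_{j,0}$ be the time between the arrivals of customers $j-1$ and $j$, and let $X_{j,\ell}$ be the service time of customer $j$ at station $\ell$. These \textit{primitives} are positive and independent. The law of $X_{j,\ell}$ depends only on $\ell$, and has mean $m_\ell$ and variance $\sigma_\ell^2<\infty$. The arrival rate is $\lambda\equiv1/m_0$, and we assume $m_\ell<m_0$ for $\ell\ge1$.

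Let $d_0(j)$ be the arrival epochs. The steady-state departure epochs from station $\ell$ are
\begin{equation}\label{rec}
d_\ell(j)=\max\{d_{\ell-1}(j),d_\ell(j-1)\}+X_{j,\ell}
=\sup_{i\le j}\{d_{\ell-1}(i)+X_{i,\ell}+\dots+X_{j,\ell}\}.
\end{equation}
The suprema are finite whenever the primitives obey the strong law of large numbers, and that property survives a change in any one primitive. We write
\[
\Sigma\equiv\sigma_0^2+2\sum_{\ell=1}^k\sigma_\ell^2 .
\]

A \textit{parallel-line network} consists of $n$ independent lines and a \textit{terminal station}. Line $i$ has parameters $k_i,\lambda_i,\Sigma_i$, so that there are $K=1+\sum_ik_i$ stations. Each departure from line $i$ independently joins the terminal station with probability $p_i\in[0,1]$ and otherwise leaves. The terminal service times are i.i.d.\ and independent of everything else, with mean $1$ and scv $c_s^2<\infty$. Put
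\[
\rho_i\equiv\lambda_ip_i,\qquad \rho\equiv\sum_i\rho_i\in(0,1),\qquad \eps\equiv1-\rho .
\]

In the time-stationary network, let $Y_i(s)$ be the work that line $i$ brings to the terminal station in $(-s,0]$, and let $Y\equiv\sum_iY_i$. The terminal workload and its normalized mean are
\[
Z\equiv\sup_{s\ge0}\{Y(s)-s\},\qquad c_Z^2\equiv\frac{2\eps E[Z]}{\rho}.
\]
Poisson input to the terminal station would give $c_Z^2=1+c_s^2$.

We use the standard correspondence between time-stationary and customer-stationary versions \cite{BB03}. In particular, by Brumelle's formula, a stream of rate $\lambda$ with i.i.d.\ service times $V$ and waiting times $W$ contributes $\lambda E[V]E[W]+\lambda E[V^2]/2$ to the mean workload.

\subsection{The IDC and Robust Queueing}

The IDC of a stationary counting process $A$ is $I(t)\equiv\Var(A(t))/E[A(t)]$. The \textit{moment measures through order $r$} are the expectations $E[A(B_1)\cdots A(B_q)]$ for $q\le r$ and bounded Borel sets $B_1,\dots,B_q$. For $r\ge2$ they determine the rate and the IDC.

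Given an arrival IDC $I$, the RQ approximation of $E[Z]$ in \cite{WY18,WY22} is
\[
Z^*\equiv\sup_{x\ge0}\left\{-\eps x+\sqrt{2\rho x\,(I(x)+c_s^2)}\right\},
\]
where the tuning constant is set to make it exact for $M/GI/1$. Computing the supremum for constant $I$ shows that
\begin{equation}\label{RQ}
\inf_tI(t)+c_s^2\;\le\;2\eps Z^*/\rho\;\le\;\sup_tI(t)+c_s^2 .
\end{equation}
On a tree, RQNA estimates $I$ by three operations \cite[\S3.5]{WY22}. A departure IDC is a convex combination, with a weight function $w(t)$, of the arrival IDC and a time-scaled service IDC. Splitting replaces $I$ by $pI+1-p$. Superposition averages the IDC's in proportion to the rates.

To leave out the error made in estimating flows, we define a \textit{rule of order $r$} to be any positive approximation of $E[Z]$ that depends only on the following data for all stations: the service-time distribution, and the exact moment measures through order $r$ of the total arrival flow. The rule has no other access to the routing probabilities. RQ with the exact IDC is a rule of order $2$.

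\subsection{The Main Results}

\begin{theorem}[indistinguishable networks]\label{thPair}
Fix integers $r\ge2$ and $k\ge1$, numbers $\rho\in(0,1)$ and $\delta\in(0,1]$, and the terminal service-time distribution. Let $n\equiv r+1$ and $\chi\equiv1+n\eps/\rho$. There are parallel-line networks $\sN^+$ and $\sN^-$, each with $n$ lines of $k$ stations and terminal traffic intensity $\rho$, with the following properties.
\begin{enumerate}
\item[(a)] They differ only in $p_1,\dots,p_n$. The external arrivals are Poisson. Every upstream station has traffic intensity below $\rho$ and a two-point service-time distribution with scv at most $1$.
\item[(b)] Their terminal arrival flows have the same moment measures through order $r$.
\item[(c)] The common IDC satisfies $\sup_t|I(t)-1|\le C\delta$, where $C$ depends only on $r$ and $\rho$.
\item[(d)] Their mean workloads satisfy
\[
c_Z^2(\sN^+)\ge\frac{4\delta k}{n^3\chi^2},\qquad c_Z^2(\sN^-)\le1+c_s^2+2\delta\chi .
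\]
\end{enumerate}
\end{theorem}

\begin{theorem}[upper bounds]\label{thUpper}
(a) The steady-state waiting time $W$ at station $k$ of a line satisfies
\begin{equation}\label{king}
E[W]\le\frac{\sigma_0^2+2\sum_{\ell=1}^{k-1}\sigma_\ell^2+\sigma_k^2}{2(m_0-m_k)} .
\end{equation}
(b) In every parallel-line network,
\begin{equation}\label{upper}
c_Z^2\le1+c_s^2+\frac2\rho\sum_{i=1}^np_i(\eps+\rho_i)\lambda_i^2\Sigma_i .
\end{equation}
\end{theorem}

\begin{remark}{\em
(Relation to the bounds of Kingman and Marshall.) For $k=1$, (\ref{king}) is Kingman's bound. By Marshall \cite{M68}, the interdeparture variance of a $GI/GI/1$ queue is at most $\sigma_0^2+2\sigma_1^2$. Thus (\ref{king}) is what those two results would give if all internal flows were renewal. The theorem shows that it holds despite the dependence, for all upstream traffic intensities below $1$. \done
}\end{remark}

Let $\mathcal C(K,\rho)$ be the class of parallel-line networks with at most $K$ stations, all interarrival and service scv's at most $1$, and an exponential terminal server with traffic intensity $\rho$. The \textit{error factor} of an approximation $\hat Z$ is the supremum over $\mathcal C(K,\rho)$ of $\max\{\hat Z/E[Z],\,E[Z]/\hat Z\}$.

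\begin{theorem}[worst-case errors]\label{thError}
Let $K\ge2$ and $1/2\le\rho<1$.
\begin{enumerate}
\item[(a)] Every rule of order $r\ge2$ has error factor at least $\sqrt{K/(5(r+1)^7)}$.
\item[(b)] The approximation $c_Z^2\approx\sqrt{12K}$ has error factor at most $\sqrt{12K}$.
\item[(c)] RQNA, with any weight functions taking values in $[0,1]$, has error factor between $(K-1)/72$ and $12K$. RQ with the exact IDC has error factor at least $\gamma K$, where $\gamma>0$ depends only on $\rho$. Both lower bounds already hold for queues in series.
\end{enumerate}
\end{theorem}

\begin{remark}{\em
(Heavy traffic.) Since $\chi\to1$ as $\rho\uparrow1$, the gap in Theorem \ref{thPair} persists in heavy traffic. This is consistent with the asymptotic exactness of RQ, which concerns a fixed arrival process up to time scaling. Our lines change with $\rho$. \done
}\end{remark}

\section{The Upper Bounds}\label{secUpper}

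We express the mean wait as a covariance and split that covariance over the primitives. Each primitive delays only one interval of consecutive customers, which limits its contribution to a constant times its variance.

\subsection{The Influence of One Primitive}

Fix $\ell\in\{0,\dots,k\}$ and regard the epochs as functions of $y=X_{0,\ell}$, with the other primitives fixed and $d_0(-1)=0$. By (\ref{rec}), each epoch has the form $\max\{c,c'+y\}$ with $c,c'\in[-\infty,\infty)$. A dot denotes the right derivative in $y$. Thus $\dot d_s(j)\in\{0,1\}$, and $\dot d_s(j)=0$ if $j<0$ or $s<\ell$.

\begin{lemma}\label{lemInt}
For each $s$, either $\dot d_s\equiv0$ or $\dot d_s=1_{[a,b)}$ with $0\le a<b\le\infty$, where $b=\infty$ if $\ell=0$. If $s>\ell$ and $\dot d_s=1_{[a,b)}$, then $\dot d_{s-1}=1_{[\alpha,\beta)}$ with $\alpha\le a<\beta\le b$.
\end{lemma}

\paragraph{Proof.}
If $s=\ell=0$, then $\dot d_0=1_{[0,\infty)}$. If $s=\ell\ge1$, then $\dot d_s(0)=1$ and $\dot d_s(j)\in\{0,\dot d_s(j-1)\}$ for $j>0$, which gives an interval starting at $0$.

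For $s>\ell$, (\ref{rec}) gives $\dot d_s(j)\in\{\dot d_{s-1}(j),\dot d_s(j-1)\}$. Hence $\dot d_s$ can step up only where $\dot d_{s-1}=1$, and step down only where $\dot d_{s-1}=0$. By induction, if it steps up at all, it first does so at some $a\in[\alpha,\beta)$. It cannot step down before $\beta$, and cannot step up from $\beta$ on. \done

\subsection{A Covariance Inequality}

The next lemma rests on the resampling formula for covariances, a standard consequence of the Hoeffding decomposition \cite{ES81}. See \cite{C14,ADS24} for formulas of this kind in last-passage percolation. We include the derivation.

Let $f$ and $g$ be square-integrable functions of the array $X$ of primitives, Lipschitz in each coordinate. Let $f_j$ and $g_j$ be their values when customer $j$ is relabeled as customer $0$. We compare derivatives in the coordinate $(0,\ell)$ in two arrays. Unprimed derivatives are taken in $X$ at the value $y$, and primed ones in $X'$ at the value $y'$.

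\begin{lemma}\label{lemCov}
Suppose that there are constants $C$ and $\Gamma_\ell$ such that, for each $\ell$, all $X,X'$ in a set of probability one, and almost all $y,y'>0$,
\[
\sum_j|\dot f_j\dot g_j'|\le C\qquad\text{and}\qquad
-\sum_j(\dot f_j\dot g_j'+\dot f_j'\dot g_j)\le\Gamma_\ell .
\]
Then $-\Cov(f_0,g_0)\le\frac12\sum_{\ell=0}^k\Gamma_\ell\sigma_\ell^2$.
\end{lemma}

\paragraph{Proof.}
Obtain $X^t$ from $X$ by independently keeping each coordinate with probability $t$ and otherwise resampling it. Write $f=\sum_Af^A$ and $g=\sum_Ag^A$, where $A$ ranges over finite sets of coordinates, and $f^A,g^A$ depend only on the coordinates in $A$ and have mean zero in each of them. Then
\[
E[f^A(X)g^B(X^t)]=1\{A=B\}\,t^{|A|}E[f^Ag^A].
\]
For a coordinate $x$, let $\zeta,\zeta'$ be new independent copies of $X_x$. Let $\Delta_x$ denote the value with $\zeta$ in position $x$ minus the value with $\zeta'$ there. Expanding the product gives
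\[
\tfrac12E[\Delta_xf(X)\,\Delta_xg(X^t)]=\sum_{A\ni x}t^{|A|-1}E[f^Ag^A].
\]
Since $\sum_A|E[f^Ag^A]|<\infty$, we may sum over $x$ and integrate over $t$. After shifting the customer index, we obtain
\[
\Cov(f_0,g_0)=\frac12\sum_{\ell=0}^k\int_0^1\sum_jE[\Delta_{(0,\ell)}f_j(X)\,\Delta_{(0,\ell)}g_j(X^t)]\,dt .
\]
Let $J$ be the interval between $\zeta$ and $\zeta'$. By the first hypothesis, the inner sum equals $E\int_J\int_J\sum_j\dot f_j\dot g_j'\,dy\,dy'$ with $X'=X^t$. The pair $(X,X^t)$ is exchangeable, so we may replace the integrand by $\frac12\sum_j(\dot f_j\dot g_j'+\dot f_j'\dot g_j)\ge-\Gamma_\ell/2$. Finally, $E[|J|^2]=2\sigma_\ell^2$. \done

\subsection{Queues in Series}\label{secSeries}

\paragraph{Proof of Theorem \ref{thUpper}(a).}
First suppose that the service times are bounded. By (\ref{rec}), the sojourn time $d_k(0)-d_0(0)$ is a supremum over $q\ge0$ of at most $(q+1)^k$ terms, each a sum of $q+k$ distinct service times minus $q$ interarrival times. For small $\theta>0$ we have $\max_{\ell\ge1}E[e^{\theta X_{0,\ell}}]\,E[e^{-\theta X_{0,0}}]<1$. Hence the sojourn time has an exponential moment.

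The wait of customer $j$ at station $k$, and the idle time there just before its service, are
\[
W_j\equiv d_k(j)-X_{j,k}-d_{k-1}(j),\qquad R_j\equiv d_k(j)-X_{j,k}-d_k(j-1).
\]
Both are square-integrable. Since $W_jR_j=0$ and $E[R_j]=m_0-m_k$,
\[
(m_0-m_k)E[W]=-\Cov(W_0,R_0).
\]
We apply Lemma \ref{lemCov} with $f=W$ and $g=R$. Write $G\equiv-\sum_j(\dot W_j\dot R_j'+\dot W_j'\dot R_j)$. The formulas below show that $|\dot W_j|\le1$ and $\sum_j|\dot R_j|\le2$, so we only need to bound $G$. Terms with index $\infty$ are zero.

Let $\ell<k$. If $\dot d_k\equiv0$, then $\dot R\equiv0$ and $\dot W_j\in\{-1,0\}$. Otherwise Lemma \ref{lemInt} gives
\[
\dot W=1_{[\beta,b)}-1_{[\alpha,a)},\qquad \dot R=1_{\{a\}}-1_{\{b\}} .
\]
If the first case holds in either array, then $G\le1$. If the second holds in both, then
\[
-\sum_j\dot W_j\dot R_j'=-\dot W_{a'}+\dot W_{b'}\le1\{a'<a\}+1\{b'<b\}.
\]
Adding the same inequality with the arrays exchanged gives $G\le1\{a\ne a'\}+1\{b\ne b'\}$. Thus we can take $\Gamma_\ell=2$ for $1\le\ell<k$. We can take $\Gamma_0=1$, because $b=b'=\infty$ when $\ell=0$.

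Let $\ell=k$. Then $\dot d_k=1_{[0,b)}$, so that $\dot W=1_{[1,b)}$ and $\dot R=-1_{\{b\}}$. Hence $G=1\{b\ne b'\}$, and we can take $\Gamma_k=1$. Lemma \ref{lemCov} now gives (\ref{king}).

In general, truncate the service times at a level increasing to infinity. By (\ref{rec}), each epoch increases to its untruncated value, so $W_0$ converges. The means and variances converge too, and Fatou's lemma completes the proof. \done

\subsection{Splitting and Superposition}

\paragraph{Proof of Theorem \ref{thUpper}(b).}
Mark each departure from line $i$ by the work it brings to the terminal station, which is zero if it leaves. More generally, allow any i.i.d.\ nonnegative marks distributed as $V_i$, with finite variance, and put $\rho_i=\lambda_iE[V_i]$. Assuming $\eps=1-\sum_i\rho_i>0$, we prove
\begin{equation}\label{marks}
\eps E[Z]\le\frac12\sum_i\lambda_iE[V_i^2]+\sum_i\rho_i\lambda_i(\eps+\rho_i)\Sigma_i .
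\end{equation}
This gives (\ref{upper}), because in the network $E[V_i^2]=p_i(1+c_s^2)$.

First suppose that the service times and marks are bounded. Then $Z$ is at most the sum of the workloads of $n$ separate servers, where server $i$ has speed $\rho_i+\eps/n$ and is fed by line $i$ alone. By the estimate in \S\ref{secSeries}, the workload of server $i$ has all moments at the departure epochs of line $i$. The interdeparture times are square-integrable, so by Palm inversion and the Cauchy--Schwarz inequality it also has all moments at time $0$. This supplies the integrability used below.

Fix $i$ and put $\kappa\equiv\eps+\rho_i$. For a nondecreasing positive sequence $u=(u_1,u_2,\dots)$, let $\Psi(u)$ be the mean workload at time $0$ when line $i$ delivers its marks at the fixed times $-u_l$ and the other lines are stationary:
\[
\Psi(u)\equiv E\sup_{s\ge0}\Big\{\sum_lV_{i,l}1\{u_l<s\}+\sum_{i'\ne i}Y_{i'}(s)-s\Big\}.
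\]
The function $\Psi$ is nonincreasing. By stationarity of the other lines, $\Psi(u+z)$ is the mean workload $z$ time units later if line $i$ delivers nothing more. In that time the other lines bring mean work $(\rho-\rho_i)z$ and at most $z$ is served. Hence $\Psi(u+z)\ge\Psi(u)-\kappa z$. Together with monotonicity, this makes $\Psi$ $\kappa$-Lipschitz in the supremum norm.

Let $h(j)$ be the departure epochs of the customer-stationary version of line $i$, and put
\[
f_j\equiv\Psi\big(h(j)-h(j-1),\,h(j)-h(j-2),\dots\big),\qquad g_j\equiv h(j)-h(j-1).
\]
Since the lines are independent, $\bar w_i\equiv E[f_0]$ is the mean workload found by a departure from line $i$. By Palm inversion and the monotonicity of $\Psi$,
\begin{align*}
E[Z]&=\lambda_iE\int_{h(-1)}^{h(0)}\Psi\big(t-h(-1),\,t-h(-2),\dots\big)\,dt\\
&\ge\lambda_iE[f_0g_0]=\bar w_i+\lambda_i\Cov(f_0,g_0).
\end{align*}
Raising one primitive by $z$ raises every epoch by an amount in $[0,z]$, so $|\dot f_j|\le\kappa$. By Lemma \ref{lemInt}, $\sum_j|\dot g_j|$ is at most $2$, and at most $1$ if $\ell=0$. Lemma \ref{lemCov} with $\Gamma_0=2\kappa$ and $\Gamma_\ell=4\kappa$ for $\ell\ge1$ gives $-\Cov(f_0,g_0)\le\kappa\Sigma_i$. Therefore $\bar w_i\le E[Z]+\lambda_i\kappa\Sigma_i$. Substituting this into Brumelle's formula $E[Z]=\sum_i(\rho_i\bar w_i+\lambda_iE[V_i^2]/2)$ proves (\ref{marks}).

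In general, truncate the service times and marks in the time-stationary network. If neither $-s$ nor $0$ is a departure epoch, each customer counted in $Y(s)$ is also counted in its truncated version once the truncation level is high enough. So the lower limit of the truncated workloads is at least $Z$, and Fatou's lemma applies. \done

\section{Lines with Rare Pauses}\label{secPause}

\subsection{The Departure Process}

Fix $0<\lambda<\mu$ and let $m\equiv1/\mu$. A \textit{pausing line} has Poisson arrivals of rate $\lambda$ and service times $m+\xi_{j,\ell}$. The \textit{pause} $\xi_{j,\ell}$ equals $L_\ell$ with probability $\pi_\ell$ and is $0$ otherwise. Define
\[
v\equiv\sum_\ell\pi_\ell L_\ell^2,\qquad L\equiv\min_\ell L_\ell,\qquad \xi_j\equiv\sum_\ell\xi_{j,\ell}.
\]
Then $\Sigma\le\lambda^{-2}+2v$ and
\begin{equation}\label{xi}
P(\xi_0>0)\le v/L^2,\qquad E[\xi_0]\le v/L,\qquad v\le E[\xi_0^2]\le v+v^2/L^2 .
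\end{equation}
We always take $L>m$ so large that $\lambda(m+v/L)\le(1+\lambda m)/2$. The main example is the \textit{dyadic line},
\[
L_\ell=2^{\ell-1}L,\qquad \pi_\ell=m^2/L_\ell^2,\qquad 1\le\ell\le k .
\]
It has $v=km^2$, and each of its service times has scv at most $1$.

Put $h(j)\equiv d_k(j)-(k-1)m$. A constant shift does not change the law of a stationary flow, so we treat $h$ as the departure process. Iterating (\ref{rec}) gives
\[
h(j)=\max_{i\le j}\{d_0(i)+(j-i+1)m+\Pi(i,j)\},
\]
where $\Pi(i,j)$ is the largest total pause on a monotone lattice path from $(i,1)$ to $(j,k)$. Clearly $0\le\Pi(i,j)\le\xi_i+\dots+\xi_j$ and $\Pi(j,j)=\xi_j$. Let $h^0$ and $\hat h$ be the departure epochs of single queues with the same arrivals and with service times $m$ and $m+\xi_j$, respectively. Then
\begin{equation}\label{sandwich}
h^0(j)\le h(j)\le\hat h(j),\qquad h(j)\ge d_0(j)+m+\xi_j,\qquad h(j)-h(j-1)\ge m .
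\end{equation}

\subsection{The Mean Workload}

After a long pause, a line releases its backlog at rate $\mu$. The terminal arrival rate then rises by $p_i(\mu-\lambda)$, which overloads the terminal station exactly when $p_i$ exceeds
\[
\tau\equiv\frac{\eps}{\mu-\lambda}.
\]
The next result shows that this threshold decides whether rare pauses affect the mean workload.

\begin{proposition}\label{propPause}
Consider a network of $n$ independent copies of a pausing line. Fix $\lambda,\mu,v$, the probabilities $p_i$ and the terminal service-time distribution. Let $L\to\infty$, allowing the number of stations to vary. Put $p\equiv\max_ip_i$.
\begin{enumerate}
\item[(a)] If $p>\tau$, then $\liminf c_Z^2\ge\lambda^3v\,p(p-\tau)/\rho$.
\item[(b)] If $p<\tau$, then $E[Z]\to E[Z^0]$, where $Z^0$ is the workload when all pauses are removed.
\end{enumerate}
\end{proposition}

\paragraph{Proof of (a).}
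Let $p_1=p$, and let $D(s)$ count the departures from line $1$ in $(-s,0]$. Define $c$ by $1/c=\lambda+\eps/p$. Since $p>\tau$, we have $m<c<1/\lambda$. Jensen's inequality, conditionally on $D$, gives
\[
E[Z]\ge E\sup_s\{pD(s)-(p\lambda+\eps)s\}=\frac pc\,E\sup_s\{cD(s)-s\}\ge p\lambda E[W^c].
\]
Here $W^c$ is the wait at a server with constant service time $c$ fed by all of line $1$, and the last step is Brumelle's formula.

Take the customer-stationary version with $d_0(0)=0$. By (\ref{sandwich}),
\[
W^c=\max_{j\le0}\{h(j)+|j|c\}-h(0)\ge B+m-\hat h(0),\qquad
B\equiv\max_{j\le0}\{d_0(j)+|j|c+\xi_j\}.
\]
By the Pollaczek--Khinchine formula and (\ref{xi}),
\begin{equation}\label{PK}
E[\hat h(0)]-m\to\frac{m^2+v}{2(1/\lambda-m)} .
\end{equation}

Put $\eta\equiv1/\lambda-c$ and $M\equiv\max_{j\le0}\{\xi_j-|j|\eta\}\ge0$. Given the pauses, the mean of $B$ is at least $M$, by Jensen's inequality. It is also at least the $M/D/1$ mean wait $c^2/(2\eta)$, as we see by dropping the pauses. Hence
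\[
E[B]\ge E[M]+P(M=0)\,c^2/(2\eta).
\]
For $x\ge0$ let $\phi(x)\equiv\sum_{j\ge0}P(\xi_0>x+j\eta)$. Then
\[
E[(\xi_0-x)^+]/\eta\le\phi(x)\le\phi(0)\le P(\xi_0>0)+E[\xi_0]/\eta\to0 .
\]
In particular $P(M>0)\le\phi(0)\to0$. By independence, $P(M>x)\ge1-e^{-\phi(x)}\ge(1-\phi(0))\phi(x)$. Integrating over $x$ gives $\liminf E[M]\ge v/(2\eta)$. Thus $\liminf E[B]\ge(c^2+v)/(2\eta)$. Subtracting (\ref{PK}) and using $c>m$, we obtain
\[
\liminf E[W^c]\ge\frac v2\left(\frac1{1/\lambda-c}-\frac1{1/\lambda-m}\right)=\frac{v\lambda^2(p-\tau)}{2\eps}.
\]
This proves (a). \done

\paragraph{Proof of (b).}
We show that $Z$ is uniformly integrable and converges to $Z^0$ in probability. Choose $\eta\in(0,\eps/n)$ with $\eps-(n-1)\eta>p(\mu-\lambda)$. Put $\nu_i\equiv\rho_i+\eps-(n-1)\eta$, so that $\nu_i>p_i\mu$, and define
\[
U_i\equiv\sup_s\{Y_i(s)-(\rho_i+\eta)s\},\qquad H_i\equiv\sup_s\{Y_i(s)-\nu_is\}.
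\]
For every $i$ we have $Z\le H_i+\sum_{i'\ne i}U_{i'}$, because these speeds sum to $1$. Choosing $i$ with the largest $U_i$ gives
\begin{equation}\label{dom}
Z\le\sum_iH_i+\sum_{i<i'}\min\{U_i,U_{i'}\}.
\end{equation}
Departures from a line are at least $m$ apart. Listing their marks backward from time $0$, we get
\[
H_i\le m\nu_i+\sup_{l\ge0}\{V_{i,1}+\dots+V_{i,l}-lm\nu_i\}.
\]
The random walk on the right has negative drift and finite variance, so its supremum is integrable. Its law does not depend on the pauses.

Next, (\ref{marks}) applied to one line with marks $V_i/(\rho_i+\eta)$ gives $E[U_i]\le C$, uniformly as $L\to\infty$. By independence,
\[
E[\min\{U_i,U_{i'}\}^2]\le E[U_i]E[U_{i'}]\le C^2 .
\]
Thus (\ref{dom}) shows that $Z$ is uniformly integrable.

Now couple the networks with and without pauses by giving each customer the same arrival epoch and mark. In one customer-stationary line, let $\omega\equiv P(h(0)\ne h^0(0))$, and let $-J$ be a maximizing index in (\ref{rec}) for $\hat h(0)$. If $\xi_{-J}=\dots=\xi_0=0$, then $\hat h(0)=h^0(0)$, and so $h(0)=h^0(0)$. Maximality gives
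\[
\sum_{j=-J}^{-1}(m+\xi_j-X_{j+1,0})\ge0 .
\]
The summands are i.i.d., with mean at most $-(1/\lambda-m)/2$ and variance at most $v+\lambda^{-2}$. Kolmogorov's inequality on dyadic blocks gives $P(J\ge q)\le C'/q$, uniformly in $L$. Hence $\omega\le C'/q+qv/L^2$ for every integer $q\ge1$, and $\omega\to0$.

The customers with $h\ne h^0$ form a stationary flow of rate $\lambda\omega$, whether recorded at $h$ or at $h^0$. So the two terminal inputs differ on $(-T,0]$ with probability at most $2n\lambda\omega T$. In either network, $\sup_{s>T}\{Y(s)-s\}\le\sum_iU_i-(\eps-n\eta)T$. By Markov's inequality,
\[
P(Z\ne Z^0)\le2n\lambda\omega T+\frac{2nC}{(\eps-n\eta)T}.
\]
Let $L\to\infty$ and then $T\to\infty$. \done

\subsection{The IDC of a Dyadic Line}

For a dyadic line, the bound in Proposition \ref{propPause}(a) is proportional to $k$. The IDC stays bounded, because the stations pause on different time scales.

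\begin{lemma}\label{lemIDC}
The departure IDC of a dyadic line satisfies $\sup_tI_d(t)\le C$, where $C$ depends only on $\lambda m$.
\end{lemma}

\paragraph{Proof.}
Choose the time unit so that $m=1$, and let $S\equiv1+\xi_0$. If the longest pause of customer $0$ is $L_\ell$, then $S\le2L_\ell$. So for $x\ge1$,
\[
E[(S-x)^+]\le\sum_{\ell:\,2L_\ell>x}2/L_\ell\le8/x .
\]
Since $E[S]\ge1$, the stationary excess $S^e$ satisfies $P(S^e>x)\le8/x$ for all $x>0$. The stationary workload $\hat Z$ of the $M/GI/1$ queue defining $\hat h$ is a sum of $G$ independent copies of $S^e$, where $G$ is an independent geometric variable with ratio at most $(1+\lambda)/2$. A union bound gives $P(\hat Z>x)\le8E[G^2]/x$.

Let $N(t)$ count the customers with $d_0(j)\le t<h(j)$. Every waiting customer in that queue holds at least one unit of work, so (\ref{sandwich}) gives $N(0)\le1+\hat Z$. Hence $P(N(0)>x)\le C_1/x$ for all $x>0$, with $C_1$ depending only on $\lambda$. Integrating gives $E[(N(0)\wedge x)^2]\le2C_1x$.

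Let $A$ and $D$ count the arrivals and departures in $(0,t]$. If $t<1$, then $D\in\{0,1\}$ and $I_d(t)\le1$. If $t\ge1$, then $0\le D\le t+1$, so $|D-\lambda t|\le2t$. Since $D=A+N(0)-N(t)$,
\[
|D-\lambda t|\le|A-\lambda t|+N(0)\wedge2t+N(t)\wedge2t .
\]
Therefore $\Var(D)\le3(\lambda+8C_1)t$. \done

\section{The Two Networks}\label{secPair}

By Proposition \ref{propPause}, the effect of the pauses depends on the largest routing probability. We now show that the moment measures depend only on power sums of these probabilities.

\subsection{Matching the Moment Measures}

\begin{lemma}\label{lemMom}
In a network of $n$ independent copies of a given pausing line, the moment measures through order $r$ of the terminal arrival flow $A$ depend on $(p_i)$ only through $\sum_ip_i^q$, $1\le q\le r$.
\end{lemma}

\paragraph{Proof.}
It suffices to consider joint moments of the counts in disjoint bounded sets $B_1,\dots,B_d$. Let $D$ be the departure flow of one line. By (\ref{sandwich}) its counts are bounded, so $F(z)\equiv E\prod_l(1+z_l)^{D(B_l)}$ is a polynomial with $F(0)=1$. Near $0$, write $\log F=\sum_{q\ge1}F_q$ with $F_q$ homogeneous of degree $q$. Independent splitting and superposition give
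\[
E\prod_l(1+z_l)^{A(B_l)}=\prod_{i=1}^nF(p_iz)=\exp\Big\{\sum_{q\ge1}F_q(z)\sum_ip_i^q\Big\}.
\]
The coefficients of total degree at most $r$ involve only the first $r$ power sums. They determine all joint moments of total degree at most $r$. \done

\subsection{A Three-Line Example}

To match the rate and the IDC, we can take three lines and
\[
p^+=(1/4,\,1/4,\,1),\qquad p^-=(0,\,3/4,\,3/4).
\]
Both vectors have sum $3/2$ and sum of squares $9/8$. Choose $\mu$ so that $\tau=7/9$. Under $p^+$, every long pause in the third line overloads the terminal station. Under $p^-$, a sustained overload requires two lines to release backlogs at the same time.

\subsection{The General Construction}

For general $r$ we use interlacing Chebyshev nodes. Moment matching by Chebyshev polynomials is a familiar device in statistical lower bounds; see, e.g., \cite{WuY19}.

\paragraph{Proof of Theorem \ref{thPair}.}
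For $1\le i\le n$, let
\[
p_i^+\equiv\delta\cos^2\frac{i\pi}n,\qquad p_i^-\equiv\delta\cos^2\frac{(i+\frac12)\pi}n .
\]
The function $\cos^{2q}\theta$ is a trigonometric polynomial of degree $q$ in $2\theta$. So for $q\le n-1=r$, the sum $\sum_i\cos^{2q}(\theta+i\pi/n)$ does not depend on $\theta$. Thus $p^+$ and $p^-$ have the same first $r$ power sums, and $\sum_ip_i^\pm=n\delta/2$. Set
\[
\lambda\equiv\frac{2\rho}{n\delta},\qquad \tau\equiv\delta\Big(1-\frac2{n^2}\Big),\qquad \mu\equiv\lambda+\frac\eps\tau .
\]
Since $\sin(\pi/2n)\ge3/(2n)$ for $n\ge3$, we have $\max_ip_i^-<\tau<\delta=\max_ip_i^+$. The quantity $\varrho\equiv\lambda/\mu$ satisfies
\[
\frac1\varrho=1+\frac{n\eps}{2\rho(1-2/n^2)} .
\]
So it depends only on $r$ and $\rho$, and $1/\chi<\varrho<\rho$.

Let $\sN^\pm$ consist of $n$ independent dyadic lines with these $\lambda,\mu$ and with routing probabilities $p^\pm$. The upstream traffic intensities tend to $\varrho$ as $L\to\infty$, so (a) holds for large $L$. Lemma \ref{lemMom} gives (b). For independent splitting and superposition,
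\[
I(t)-1=\frac{\sum_i(p_i^\pm)^2}{\sum_ip_i^\pm}\,\big(I_d(t)-1\big).
\]
The ratio is at most $\delta$, so Lemma \ref{lemIDC} gives (c).

By Proposition \ref{propPause}(a) with $v=km^2$,
\[
\liminf_{L\to\infty}c_Z^2(\sN^+)\ge\frac{\lambda k\varrho^2}\rho\cdot\frac{2\delta^2}{n^2}=\frac{4\delta k\varrho^2}{n^3}>\frac{4\delta k}{n^3\chi^2}.
\]
Without pauses, $\lambda^2\Sigma_i=1$. So by Proposition \ref{propPause}(b) and (\ref{upper}),
\[
\lim_{L\to\infty}c_Z^2(\sN^-)\le1+c_s^2+\frac2\rho\Big(\frac{n\delta\eps}2+\delta\rho\Big)<1+c_s^2+2\delta\chi .
\]
Both final inequalities are strict, so (d) holds for all sufficiently large $L$. \done

\medskip
The ratio of the workloads remains unbounded under a uniform bound on exponential moments. Here we claim neither linear growth in $K$ nor an IDC close to $1$.

\begin{corollary}\label{corLight}
Fix $r\ge2$, $\rho\in(0,1)$, the terminal service-time distribution and $M<\infty$. There are networks satisfying Theorem \ref{thPair}(a) and (b), with $c_Z^2(\sN^+)\ge M$ and $c_Z^2(\sN^-)\le1+c_s^2+2\chi$, in which every upstream service time $S$ satisfies $E[e^{S/E[S]}]\le3$.
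\end{corollary}

\paragraph{Proof.}
Keep $p^\pm,\lambda,\mu$ as above with $\delta=1$. Fix $v$ so that the bound in Proposition \ref{propPause}(a) exceeds $M$. Take $L_\ell=L$ and $\pi_\ell=v/(kL^2)$ for all $\ell$, where $k=k(L)\ge v/m^2$ is so large that $\pi_\ell e^{1+L/m}\le3-e$. Let $L\to\infty$ and apply Proposition \ref{propPause} and Lemma \ref{lemMom} as before. \done

\section{The Worst-Case Errors}\label{secError}

\paragraph{Proof of Theorem \ref{thError}.}
(a) Let $n=r+1$ and $k=\lfloor(K-1)/n\rfloor$. If $k=0$, the claimed bound is below $1$. Otherwise $k\ge K/(2n)$. Apply Theorem \ref{thPair} with $\delta=1$ and an exponential terminal server. Both networks belong to $\mathcal C(K,\rho)$. Since $1\le\chi\le n+1\le4n/3$, the ratio of their mean workloads is at least
\[
\frac{4k}{n^3\chi^2(2+2\chi)}\ge\frac k{n^3\chi^3}\ge\frac K{5n^7}.
\]
A rule of order $r$ returns the same number for both networks. On one of them it errs by at least the square root of this ratio.

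(b) It suffices to show that, throughout $\mathcal C(K,\rho)$,
\begin{equation}\label{range}
1\le c_Z^2\le12K .
\end{equation}
We have $\lambda_i^2\Sigma_i\le1+2k_i\le3k_i$ and $p_i(\eps+\rho_i)\le1$. So (\ref{upper}) gives $c_Z^2\le2+12(K-1)$.

The lower bound is the classical comparison with deterministic arrivals. The terminal wait $W$ is a convex function of the interarrival times, which have mean $1/\rho$ and are independent of the service times. By Jensen's inequality, $E[W]$ is at least the $D/M/1$ value $(1-x)/x$, where $x\in(0,1)$ solves $1-x=e^{-x/\rho}$. The inequality $-\log(1-x)\ge x/(1-x/2)$ gives $x\le2\eps$. Hence $E[Z]=\rho(E[W]+1)\ge\rho/(2\eps)$.

(c) Consider a stationary renewal process with rate $\mu$, scv $c^2$ and renewal function $\mathcal M$. Its variance at time $t$ is $\mu\int_0^t(1+2[\mathcal M(s)-\mu s])\,ds$. Lorden's inequality \cite{L70} states that $\mathcal M(s)\le\mu s+c^2$, so its IDC is at most $1+2c^2$. Thus all the IDC's supplied to RQNA lie in $[0,3]$, and its three operations preserve that interval. By (\ref{RQ}), its estimate of $c_Z^2$ lies in $[1,4]$. With (\ref{range}), this gives the upper bound $12K$.

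For the lower bounds, take one dyadic line with $k=K-1$, $p_1=1$ and $\lambda=\rho$. For any $\mu>1$, Proposition \ref{propPause}(a) gives
\begin{equation}\label{series}
\liminf_{L\to\infty}c_Z^2\ge(K-1)(\rho/\mu)^2(1-\tau).
\end{equation}
Choose $\mu=\rho+2\eps$. Then $\tau=1/2$ and $\rho/\mu\ge1/3$, so the right side is at least $(K-1)/18$. RQNA returns at most $4$. By Lemma \ref{lemIDC} and (\ref{RQ}), RQ with the exact IDC returns at most a constant depending only on $\rho$. \done

\begin{remark}{\em
(Constants for queues in series.) Taking $\rho/\mu=1-\sqrt\eps$ makes the right side of (\ref{series}) tend to $K-1$ as $\rho\uparrow1$. For queues in series in $\mathcal C(K,\rho)$, (\ref{king}) gives $c_Z^2\le2K/\rho+2\eps$. So in heavy traffic the largest value of $c_Z^2$ for such queues lies between $K-1$ and $2K$. It also follows that the coefficient $2$ of the upstream variances in (\ref{king}) cannot be replaced by a constant below $1$. \done
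}\end{remark}

\section{Conclusions}\label{secConcl}

Networks with Poisson arrivals and i.i.d.\ service times can generate flows that agree in all moments through any fixed order and still produce mean workloads that differ by a factor of order $K$. Consequently, even exact computation of the IDC's would not give an IDC-based analyzer an error factor bounded uniformly in the size of the network. On $\mathcal C(K,\rho)$ with $\rho\ge1/2$, the best possible order is $\sqrt K$, and RQNA has order $K$.

These are worst-case statements. They use many stations and rare long service times, and we have not optimized the constants. They do not conflict with the good accuracy reported in \cite{WY22} for small networks.

Three questions remain open here: (i) whether a bound linear in $K$, as in (\ref{range}), holds for all feed-forward networks; (ii) whether the coefficient $2$ of the upstream variances in (\ref{king}) can be lowered to $1$; and (iii) how fast the gap grows with $K$ under the moment condition of Corollary \ref{corLight}.

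\end{document}
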